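# A short proof that max flows can be found in $O(nm)$ time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Orlin's theorem that a max flow in a directed network with $n$ nodes and $m$ arcs can be found in $O(nm)$ time, counting each arithmetic operation as one step. Capacities are arbitrary and may be infinite, provided that the max flow value is finite. Like Orlin, we obtain the bound $O(nm+m^{31/16}\log^2 n)$ with the Goldberg–Rao algorithm as a subroutine, and we leave the denser networks to the algorithm of King, Rao, and Tarjan.

Each phase of our algorithm solves a rounded problem and keeps slightly less than the flow it finds. No later phase has to take any of this flow back, and an arc that receives flow is contracted one phase later. As a result, the reduction needs no residual network, no classification of arcs by capacity, and no dynamic trees.

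## 1 Introduction

The max flow problem is among the most studied problems of combinatorial optimization; see [1] for its history and applications. We consider directed networks with $n$ nodes and $m$ arcs, with non-negative real or infinite capacities and a finite max flow value. An arithmetic operation or a comparison takes one step.

King, Rao, and Tarjan [8] solved the problem in $O(nm)$ time when $m\ge n^{1+\epsilon}$ for a fixed $\epsilon>0$. Orlin [10] settled the sparse case with an $O(nm+m^{31/16}\log^2 n)$ algorithm. It calls the weakly polynomial algorithm of Goldberg and Rao [4] on a sequence of "compact networks", in which paths of very large capacity are replaced by single arcs. Dadush, Orlin, Sidford, and Végh [2] developed this approach into a general framework, which gives a second proof as well as faster algorithms for structured networks. Karczmarz and Pilarski [7] parallelized that framework.

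Both proofs face the same obstacle. Flow sent along a long path creates residual capacity in the opposite direction, and a later phase may need it. So the interior nodes of the path cannot simply be left out of later compact networks. Orlin transfers this capacity to pseudo-arcs with dynamic trees, replays the tree operations to recover the flow, and counts the remaining nodes with a potential function. Dadush et al. maintain a second capacity vector, post-process the flow in each iteration, and add extension and shortcut arcs whose flow is rerouted at the end.

**Our contribution.** We prove the same two bounds, $O(nm+m^{31/16}\log^2 n)$ and $O(nm)$, with a deterministic strongly polynomial algorithm in which this obstacle does not arise. After a standard transformation, we saturate every arc of finite capacity and remove the resulting excesses by adding flow to arcs of infinite capacity. A phase rounds the excesses and solves the rounded problem. It then adds the solution, less a small margin on every arc.

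The margin guarantees that the net flow across each cut of finite capacity remains at least the max flow value. Later phases therefore never need reverse capacity. Each arc that receives flow is contracted in the next phase, and the number of nodes in the compact networks is bounded by counting contractions. Outside the two cited algorithms, which Orlin also uses, we need only graph search, flow decomposition, and a heap. We do not reprove the further speed-ups of [10] for special cases, such as the $O(n^2/\log n)$ bound for $m=O(n)$.

Most of the ingredients are known.

- Compact networks, their construction from Italiano's incremental transitive closure [6], and the threshold $m^{9/16}$ come from [10].
- Solving rounded problems to identify redundant constraints goes back to Tardos [12] and Fujishige [3].
- Removing the capacities, contracting arcs of large flow, and charging work to contractions follow Orlin's minimum cost flow algorithm [9]. Auxiliary arcs into the source and out of the sink appear in [11] and [2].
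- Subtracting an error bound from an approximate solution is familiar from proximity scaling [5]. The "gap arcs" of [2], which hold back some residual capacity and join a component one iteration later, are the closest precedent for our delayed contraction.

What we add is the use of the margin on every arc, so that flows only increase during the phases, and the short analysis that this permits.

Section 2 states the cited results and transforms the network. Section 3 describes a phase and proves the invariant on cuts. Section 4 counts the phases and recovers a max flow. Section 5 shows how to solve the rounded problems, and Section 6 adds up the running time.

## 2 Notation, cited algorithms, and a normal form

The source is $s$ and the sink is $t$. A *flow* is non-negative, respects the capacities, and is conserved at all nodes other than $s$ and $t$. Its *value* is the net flow out of $s$, and $v^*$ denotes the max flow value. A *cut* is a node set $Z$ with $s\in Z$ and $t\notin Z$. Its *capacity* $u(Z)$ is the total capacity of the arcs leaving it. By merging parallel arcs and deleting loops and isolated nodes, we may assume that $n=O(m)$ and $m\le n^2$.

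We use flow decomposition and the max-flow min-cut theorem [1], including the fact that a max flow is zero on all arcs entering a minimum cut. We also use the following two deterministic algorithms.

**Fact 1** (Goldberg and Rao [4]). *In a network with $p$ nodes, $q$ arcs, and integer capacities at most $U$, where $U\ge2$, an integral max flow can be found in $O(\min\{p^{2/3},q^{1/2}\}\,q\log p\log U)$ time.*

**Fact 2** (King, Rao, and Tarjan [8]). *For each fixed $\epsilon>0$, there is a strongly polynomial algorithm that finds a max flow in $O(nm)$ time when $m\ge n^{1+\epsilon}$.*

We call an arc *finite* or *infinite* according to its capacity. We transform the input into a network $G$ in two steps. First, replace each finite arc $(i,j)$ by a *new node* $w$, infinite arcs $(i,w)$ and $(j,w)$, and an arc $(w,j)$ with the capacity of $(i,j)$. Second, add infinite arcs $(v,s)$ and $(t,v)$ for every node $v\ne s,t$, whether original or new. Then $G$ has the following properties.

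- **(G1)** Every finite arc has an infinite arc in the opposite direction.
- **(G2)** No two new nodes are adjacent, and the only infinite arc leaving a new node goes to $s$.

Fix an integer $M\ge5$ with $M=O(m)$ that bounds both the number of nodes and the number of arcs of $G$.

**Lemma 1.** *The max flow value of $G$ is $v^*$. A max flow in $G$ can be converted into a max flow in the input network in $O(nm)$ time.*

*Proof.* A simple $s$-$t$ path never enters $s$ or leaves $t$. If it visits the new node $w$ of an arc $(i,j)$, it must continue to $j$, and so it must have come from $i$. Thus the simple $s$-$t$ paths of the two networks correspond, and they are subject to the same capacities.

Given a max flow in $G$, decompose it into $O(M)$ simple paths and cycles, and keep the $s$-$t$ paths. By (G2), a walk repeats a node within $O(n)$ steps, so each path or cycle is found in $O(n)$ time. □

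From now on, *every finite arc of $G$ is saturated*. The algorithm maintains a vector $x\ge0$ of flows on the infinite arcs, which is initially zero. The *excess* $e(v)$ is the flow into $v$ minus the flow out of $v$, counting arcs of both kinds. It may be negative. For a node set $W$, we let $e(W)=\sum_{v\in W}e(v)$, and we let $x^{\rm in}(W)$ be the total flow on the infinite arcs entering $W$.

A cut is *closed* if no infinite arc leaves it. By (G1), no finite arc enters a closed cut $Z$. Hence the net flow out of $Z$ is

$$f(Z)=-e(Z)=u(Z)-x^{\rm in}(Z). \tag{1}$$

For the analysis we fix a minimum cut $Z^*$ of $G$. It is closed because $v^*$ is finite.

## 3 Rounding phases

The algorithm maintains a set $F$ of *contracted* infinite arcs. It is initially empty, and it is a forest when directions are ignored. The node sets of its trees, including the single nodes, are called *blocks*. The blocks containing $s$ and $t$ are denoted by $S$ and $T$, and the other blocks are *inner*. An infinite arc is *exposed* if its ends lie in different blocks. A cut is *admissible* if it is closed and is a union of blocks.

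Let $\Delta$ be the sum of $|e(B)|$ over the inner blocks $B$. The algorithm repeats the following phase as long as $\Delta>0$.

**Algorithm 1.** A rounding phase.

**Step 1.** Let $\delta=\Delta/M^8$. For each inner block $B$, let $b(B)$ be $e(B)$ rounded toward zero to a multiple of $\delta$. Call $B$ *active* if $b(B)\neq0$.

**Step 2.** The *rounded network* $R$ has the blocks as nodes, with source $S$ and sink $T$. It contains the exposed arcs, an arc $(S,B)$ of capacity $b(B)$ whenever $b(B)>0$, and an arc $(B,T)$ of capacity $-b(B)$ whenever $b(B)<0$. Find a max flow in $R$ in which each arc flow is a multiple of $\delta$ and is at most $\Delta$. Then saturate each finite arc of $R$ by adding equal amounts of flow to it and to one exposed arc in the opposite direction. Let $y$ be the resulting flow on the exposed arcs.

**Step 3.** For each exposed arc $a$ with $y_a>M\delta$, increase $x_a$ by $y_a-M\delta$.

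**Step 4.** Take in turn each arc whose flow was increased in the *previous* phase. If it is still exposed, add it to $F$, merging the blocks at its ends.

The opposite arcs needed in Step 2 are provided by the arcs $(v,s)$ and $(t,v)$. Section 5 explains how to find the max flow. By construction, each $y_a$ is a multiple of $\delta$ and is at most $2\Delta$, and the net $y$-flow out of each inner block $B$ is $b(B)$.

The next lemma is the reason for the margin $M\delta$ in Step 3. It also shows that Step 2 is well defined: if $Z^*$ is admissible, then $S\ne T$ and $R$ has a cut of finite capacity.

**Lemma 2** (Cut lemma). *Throughout the phases, $Z^*$ is admissible, and $f(Z)\ge v^*$ for every admissible cut $Z$.*

*Proof.* Initially the blocks are single nodes, and $f(Z)=u(Z)\ge v^*$. Suppose that the lemma holds at the start of a phase.

Saturating the finite arcs in Step 2 adds flow only around cycles, so the flow in $R$ remains maximum. A minimum cut of $R$ therefore gives an admissible cut $Z'$ with $y^{\rm in}(Z')=0$.

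Let $Z$ be any admissible cut, and let $b(Z)$ be the sum of $b(B)$ over its inner blocks. Since no exposed arc leaves $Z$, the number $-y^{\rm in}(Z)$ equals $b(Z)$ plus the net $y$-flow out of $S$. The same holds for $Z'$. There are at most $M$ inner blocks, each with a rounding error less than $\delta$. Hence

$$
\begin{aligned}
y^{\rm in}(Z)=b(Z')-b(Z)&\le e(Z')-e(Z)+M\delta\\
&=f(Z)-f(Z')+M\delta\;\le\; f(Z)-v^*+M\delta .
\end{aligned}
$$

If Step 3 increases $x^{\rm in}(Z)$ at all, then it withholds $M\delta$ on at least one entering arc. The increase is then at most $y^{\rm in}(Z)-M\delta\le f(Z)-v^*$. By (1), the inequality $f(Z)\ge v^*$ still holds after Step 3.

For $Z=Z^*$, this inequality says that $x^{\rm in}(Z^*)=0$. Thus no infinite arc with positive flow has exactly one end in $Z^*$, and Step 4 leaves $Z^*$ admissible. Step 4 changes no flow and creates no new admissible cut. □

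Let $\Delta_k$ and $\delta_k$ be the values of $\Delta$ and $\delta$ at the start of phase $k$.

**Lemma 3.** *After Step 3 of phase $k$, the sum of $|e(B)|$ over the inner blocks is at most $M^3\delta_k$. Consequently,*

$$\Delta_{k+1}\le M^3\delta_k\le\Delta_k/M^5\qquad\text{and}\qquad\delta_{k+1}\le\delta_k/M^5. \tag{2}$$

*Proof.* Adding all of $y$ to $x$ would leave each inner block $B$ with excess $e(B)-b(B)$, which is less than $\delta_k$ in absolute value. Step 3 withholds at most $M\delta_k$ on each of at most $M$ arcs, and each arc affects two blocks. The sum is therefore at most $M\delta_k+2M^2\delta_k\le M^3\delta_k$. Merging blocks cannot increase it. □

## 4 Contraction and expansion

We first show that an active block is soon merged with another block. Let $c_k$ be the number of active blocks in phase $k$.

**Lemma 4.** *We have $\sum_k c_k\le6M$, and there are at most $6M$ phases.*

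*Proof.* Suppose that $B$ is active in phase $k$ and is still a block at the start of phase $k+3$. By Step 4, no arc with exactly one end in $B$ had its flow increased in phase $k$ or $k+1$. So $e(B)$ is the same at the start of phases $k$ and $k+2$. By (2),

$$\delta_k\le|e(B)|\le\Delta_{k+2}\le\delta_k/M^2,$$

which is a contradiction. Hence a given node set is an active block in at most three phases.

At most $2M$ sets are ever blocks, namely the single nodes and one set for each merger. This proves the first claim. The second follows because every phase has an inner block with $|e(B)|\ge\Delta/M\ge\delta$, and this block is active. □

When the phases end, each inner block has excess zero. It remains to balance the nodes within the blocks. The delay in Step 4 ensures that the contracted arcs carry enough flow for this.

**Lemma 5** (Expansion lemma). *After the last phase, a max flow in $G$ can be obtained in $O(M)$ time by changing $x$ only on $F$.*

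*Proof.* Root the trees of $S$ and $T$ at $s$ and $t$, and root the other trees of $F$ arbitrarily. For $a\in F$, let $W_a$ be the node set of the subtree below $a$. Compute all the numbers $e(W_a)$ in one pass from the leaves. Then add $e(W_a)$ to $x_a$ if $a$ leaves $W_a$, and subtract it if $a$ enters $W_a$.

The arc $a$ is the only arc of $F$ with exactly one end in $W_a$. So every set $W_a$ now has excess zero, as does every inner block. It follows that every node other than $s$ and $t$ has excess zero.

We next check that $x_a$ remains non-negative. Suppose that $a$ joined $F$ in phase $k$. Its flow was increased in phase $k-1$ by a positive multiple of $\delta_{k-1}$, so $x_a\ge\delta_{k-1}$ when the phases end.

The blocks at the start of phase $k$ are spanned by subtrees of $F\setminus\{a\}$. Thus $W_a$ is a union of such blocks, and they are inner because $s,t\notin W_a$. By Lemma 3, $|e(W_a)|\le M^3\delta_k$ after Step 3 of phase $k$. Each later phase $\ell$ adds at most $2\Delta_\ell$ to each of at most $M$ arcs. By (2), when the phases end we have

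$$|e(W_a)|\le M^3\delta_k+2M\sum_{\ell>k}\Delta_\ell\le(1+4M)M^3\delta_k\le M^5\delta_k\le\delta_{k-1}\le x_a .$$

The corrected vector $x$, together with the saturated finite arcs, is therefore a flow in $G$. By Lemma 2, no arc of $F$ crosses $Z^*$, and the value of this flow is $f(Z^*)\ge v^*$. □

## 5 The compact network

We now implement Step 2. When few blocks are active, we solve it on a smaller network that records only the reachability among them.

Let $H$ consist of the infinite arcs of $G$ and the reversals of the arcs of $F$. Each block is strongly connected in $H$, and the arcs of $H$ between different blocks are exactly the exposed arcs. For each of the $n$ *original* nodes $r$, we maintain a search tree of all nodes reachable from $r$ in $H$, stored as an array of parent arcs.

As in [6], when an arc $(v,w)$ is added to $H$, we extend each tree that contains $v$ but not $w$ by resuming its search along this arc. For a given tree, each arc is examined at most twice: when it is added, and when its tail is first reached. Maintaining all the trees therefore takes $O(nM)$ time in total.

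We also label each node with its block. Each block has a representative node, which is an original node whenever the block contains one.

**Lemma 6.** *Given these trees and labels, Step 2 of a phase with $c$ active blocks can be carried out within either of the following time bounds:*

1. $O(M^{3/2}\log^2M)$;
2. $O(cn+c^{8/3}\log^2M)$.

*Proof.* Let $\sigma\le\Delta$ be the sum of the finite capacities of $R$. The max flow value of $R$ is finite, and hence at most $\sigma$. So we may replace each infinite capacity by $\sigma$ without changing this value. In units of $\delta$, all capacities are now integers bounded by a polynomial in $M$. Fact 1 gives a flow of the required form within the first time bound.

For the second bound, call $S$ and the blocks with $b(B)>0$ *suppliers*. Call $T$ and the blocks with $b(B)<0$ *consumers*. The *compact network* $R^c$ has these $c+2$ blocks as nodes, and it contains the finite arcs of $R$. It also has an infinite *pseudo-arc* from a supplier $B$ to a consumer $B'$ whenever $B$ contains an original node and $B'$ is reachable from $B$ in $H$. Looking up the representatives in the trees, we build $R^c$ in $O(c^2)$ time.

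We claim that $R$ and $R^c$ have the same max flow value. On a simple $S$-$T$ path in $R$, only the first and last arcs can be finite. The infinite arcs of the path lead from a supplier $B$ to a consumer $B'$. If $B$ contained no original node, then by (G2) it would be a single new node, and the path would return from it to $S$. So $(B,B')$ is a pseudo-arc. By flow decomposition, the max flow value of $R^c$ is at least that of $R$.

Conversely, consider a flow in $R^c$. Send the flow of each pseudo-arc along the tree path between the representatives of its ends, ignoring the arcs inside blocks. The result is a flow of the same value in $R$, which proves the claim.

Now find a max flow in $R^c$ as in the first paragraph. There are $O(c^2)$ arcs, so this takes $O(c^{8/3}\log^2M)$ time. The pseudo-arcs are the only arcs between suppliers and consumers, so their flows add up to the flow value, which is at most $\Delta$. Hence each arc of $R$ receives a multiple of $\delta$ that is at most $\Delta$.

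Finally, we route all the pseudo-arcs leaving one supplier together. From each of their at most $c+1$ targets, follow parent arcs until reaching the root or a node already visited. This extracts the union of the tree paths. By (G2), each new node in this subtree is a target or the parent of an original node, so the subtree has $O(n+c)$ nodes. One pass from its leaves computes the flows on its arcs. The time for all suppliers is $O(cn+c^2)$. Saturating the finite arcs takes $O(c)$ more steps, and $y$ is returned as a list of its non-zero entries. □

## 6 The $O(nm)$ bound

**Theorem 1.** *Consider a directed network with $n$ nodes and $m$ arcs, with non-negative real or infinite capacities and a finite max flow value. A max flow can be found by a deterministic strongly polynomial algorithm in $O(nm+m^{31/16}\log^2n)$ time. It can also be found by such an algorithm in $O(nm)$ time, for all $n$ and $m$.*

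*Proof.* Construct $G$, repeat Algorithm 1 until $\Delta=0$, and apply Lemmas 5 and 1. This yields a max flow in the input network. The work outside the phases takes $O(nm)$ time, as does the maintenance of the search trees.

We first consider Step 2. If $c_k\ge M^{9/16}$, we use the first bound of Lemma 6, and $M^{3/2}\le c_kM^{15/16}$. Otherwise we use the second bound, and $c_k^{8/3}\le c_kM^{15/16}$. In both cases, the time is

$$O\big(c_k\,(n+M^{15/16}\log^2M)\big).$$

By Lemma 4, the total over all phases is $O(nM+M^{31/16}\log^2M)$.

For the other steps, we keep the inner blocks in a heap ordered by $|e(B)|$, and we keep $\Delta$ as a running sum. Step 1 lists the active blocks and rounds their excesses by binary search in $O(c_k\log M)$ time. Scanning $y$ in Step 3 takes no longer than producing it. The flow on an arc is increased in at most two phases, since the arc is no longer exposed after that. Steps 3 and 4 therefore cause $O(M)$ heap updates in total. When two blocks merge, we relabel the smaller one, so each node is relabeled $O(\log M)$ times. This bookkeeping takes $O(M\log M)$ time in all. Since $M=O(m)$ and $\log M=O(\log n)$, the first bound follows.

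Suppose that the finite capacities are rational, with common denominator $D$. The flows and excesses in phase $k$ are multiples of $1/(DM^{8k})$, where $k\le6M$. Their absolute values are at most a polynomial in $M$ times the sum of the finite capacities. All numbers thus have polynomial length, and the algorithm is strongly polynomial.

If $m\le n^{1.06}$, then $m^{15/16}\log^2n=O(n)$, and the first bound is $O(nm)$. If $m>n^{1.06}$, we use Fact 2. □

**Remark.** Suppose that the finite capacities are integers at most $U$ and that integer division is available. Then the phases can be run on integers of $O(\log(nU))$ bits, and the resulting max flow is integral. Take $\delta=\lfloor\Delta/M^8\rfloor$ as long as this is positive; the proofs use only that $\Delta/\delta$ is at least $M^8$ and is polynomially bounded. Once $0<\Delta<M^8$, finish with one phase in which $\delta=1$, all of $y$ is added, and Step 4 is skipped. This phase has no rounding error, so it makes $\Delta$ zero, and the proof of Lemma 2 applies with a margin of zero.
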